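\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{pa}}

\title{The price of belief inference in contaminated credal networks:\\
a log-star law for chains and a threshold for general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much precision Dempster--Shafer inference has to give up when it bounds the marginals of a credal network. We consider $\eps$-contaminated Bayesian networks with at most $n$ states per variable, in which the total influence of the parents on any node is at most $\rho\in(0,1)$, and we optimize over all conditional embeddings of the local belief functions. For chains, the best worst-case width of the belief intervals is $(1+o(1))\log^*n$ times the worst-case credal width, for fixed $\rho$, $n\to\infty$ and $\eps\log^*n\to0$. Smets' embedding can lose a factor of order $n$. For binary variables on arbitrary graphs, a suitable embedding matches the worst-case credal width exactly, while Smets' embedding can be almost vacuous. For graphs of bounded in-degree, we locate the critical $\rho$ up to which belief widths can be made to vanish with $\eps$, uniformly in the graph. It equals $1$ only for $n=2$, and it tends to $1/2$ as $n$ grows.
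\end{abstract}

\section{Introduction}

Credal networks (CNs) are Bayesian networks (BNs) whose local distributions are only known to lie in given sets. Exact inference in them is hard~\cite{MC}, which makes guaranteed outer bounds valuable. Building on Shenoy~\cite{Shenoy}, Sangalli, Krak and de Campos~\cite{SKC} proposed to obtain such bounds from Dempster--Shafer (D-S) theory. The local models are written as belief functions, assembled by Smets' conditional embedding~\cite{Smets}, and combined by Dempster's rule. In their experiments on chains, the intervals were fairly tight for binary variables and deteriorated as the number of states grew. They left open whether the good behaviour extends to other graphs.

These observations leave a more basic question unanswered: is the loss inherent in belief functions, or is it caused by the way in which they are assembled? Smets' embedding is only one of many mass functions with the prescribed conditionals, a freedom already noted by Black and Laskey~\cite{BL}. We ask how well the \emph{best} embedding performs.

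We work with $\eps$-contaminations of a BN that satisfies Dobrushin's condition~\cite{Dob} with a constant $\rho<1$. Every nontrivial marginal event then has a credal interval of width between $\eps$ and $\eps/(1-\rho)$, however large the graph is, so we know what belief inference should aim for.

For chains with $n$ states, almost all of the worst-case loss can be removed, but a factor that grows with $n$ remains. This factor is asymptotically $\log^*n$, the number of times the natural logarithm must be applied to $n$ to reach a value of at most one (Theorem~\ref{th:chain}). For binary variables on general graphs, the good behaviour does not persist with Smets' embedding (Example~\ref{ex:binary}), but it does with another embedding (Proposition~\ref{prop:binary}). With more states, a phase transition appears. If $\rho<1/2$, some embedding has width $O(\eps)$ on every graph, for fixed $n$ and bounded in-degree (Theorem~\ref{th:below}). If $\rho>1/2$ and $n$ is large, there are polytrees on which every embedding has width bounded away from zero, however small $\eps$ is (Theorem~\ref{th:above}).

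Our proofs view an embedding as a simultaneous coupling of the rows of a conditional probability table. Such couplings are the basis of perfect simulation~\cite{PW}, and our binary result is an instance of the bounding-chain technique from that area~\cite{Huber,BMM}. We also use a coupling of Kleinberg and Tardos~\cite{KT} that is within a factor two of optimal for every pair of rows. That factor is known to be necessary for a single table~\cite{Bav,AS}. Our lower bounds have to deal with many tables whose couplings are designed together, so that one may prepare the ground for the next. To our knowledge, neither the $\log^*$ law nor the threshold has appeared before, for belief functions or for couplings.

All results concern marginals without evidence, computed from the exact Dempster combination. The step-by-step procedures of~\cite{SKC} replace each intermediate mass function by one built from its singleton bounds. For binary variables this changes nothing, but for larger state spaces our lower bounds do not cover those procedures.

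\section{Preliminaries}

This section describes the networks, the embeddings, and the random maps that connect the two. We write $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$ for the total variation distance.

\subsection{Contaminated credal networks}

Each node $v$ of a finite directed acyclic graph has a state space $E_v$ with $2\le|E_v|\le n$. For each configuration $\pi$ of its parents $\pa(v)$, it has a \emph{nominal row} $p_v(\cdot|\pi)$. Given $\eps\in(0,1)$, the \emph{$\eps$-contaminated CN} consists of all BNs on this graph with rows
\[
(1-\eps)\,p_v(\cdot|\pi)+\eps\, r_v(\cdot|\pi),
\]
where the distributions $r_v(\cdot|\pi)$ are arbitrary. This is a CN under complete independence. The \emph{credal width} of an event $A\subseteq E_v$ is the difference between its largest and smallest probability over these BNs.

A probability interval whose lower bounds sum to at least $1-\eps$ lies inside the $\eps$-contamination of its normalized lower bounds. Our upper bounds therefore also yield conservative intervals for CNs specified by such intervals.

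The \emph{influence} $c_{uv}$ of a parent $u$ on $v$ is the maximum of $\|p_v(\cdot|\pi)-p_v(\cdot|\pi')\|$ over configurations that differ only at $u$. The network has \emph{total influence at most $\rho$} if
\[
\sum_{u\in\pa(v)}c_{uv}\le\rho\qquad\text{for all }v.
\]
In a chain, this says that any two rows of a transition matrix are at distance at most $\rho$. We assume throughout that $\rho<1$.

\subsection{Mass functions and conditional embeddings}

A mass function on a finite set is the distribution of a nonempty random subset $S$. Its belief and plausibility functions are $Bel(A)=\PP(S\subseteq A)$ and $Pl(A)=\PP(S\cap A\ne\emptyset)$. The \emph{belief width} $Pl(A)-Bel(A)$ is thus the probability that $A$ \emph{splits} $S$, meaning that $S$ meets both $A$ and its complement.

A contaminated row is represented exactly by the mass function $m_{v,\pi}$ that puts mass $(1-\eps)p_v(x|\pi)$ on each $\{x\}$ and mass $\eps$ on $E_v$. This is its standard good mass in the sense of~\cite{SKC}, so nothing is lost at the level of a single row.

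A \emph{conditional embedding} at $v$ is a mass function on $E_{\pa(v)}\times E_v$ with two properties: its marginal on $E_{\pa(v)}$ is vacuous, and conditioning it on any $\pi$ by Dempster's rule gives $m_{v,\pi}$. Describe a focal set by its sections $\Gamma_v(\pi)\subseteq E_v$. The first property says that no section is empty, and the second says that $\Gamma_v(\pi)$ has distribution $m_{v,\pi}$. Conditional embeddings are therefore exactly the couplings of the $m_{v,\pi}$. Smets' embedding is the one with independent sections.

An \emph{embedding} of the network is a choice of conditional embedding at every node. Dempster's rule draws the $\Gamma_v$ independently and forms
\[
R=\{x:\ x_v\in\Gamma_v(x_{\pa(v)})\text{ for all }v\}.
\]
This set is never empty, since an element can be built in topological order, so there is no conflict. The marginal mass function at $v$ is the distribution of the projection $S_v$ of $R$ on $E_v$. The \emph{width} of the embedding is the largest belief width over all nodes $v$ and events $A\subseteq E_v$.

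\begin{proposition}\label{prop:base}
For every embedding, the belief interval of each event $A\subseteq E_v$ contains its credal interval. If the total influence is at most $\rho$ and $\emptyset\ne A\ne E_v$, the credal width of $A$ lies between $\eps$ and
\[
w^*:=\frac{\eps}{1-(1-\eps)\rho}.
\]
Binary chains have credal widths arbitrarily close to $w^*$.
\end{proposition}

\begin{proof}
Fix a BN in the CN. Replace each section that equals $E_v$ by an independent draw from $r_v(\cdot|\pi)$, and follow the sections in topological order. This produces an element of $R$ distributed according to the BN, which proves the first claim.

Concentrating $r_v$ first on $A$ and then on its complement changes the probability of $A$ by $\eps$. For the upper bound, sample two BNs of the CN together, with a maximal coupling at each node. Their disagreement probabilities satisfy $\delta_v\le\eps+(1-\eps)\sum_uc_{uv}\delta_u$, so $\delta_v\le w^*$ by induction. Finally, in the binary chain with $p(1|x)=\rho x$, successive credal widths satisfy $w_{t+1}=\eps+(1-\eps)\rho w_t$ and converge to $w^*$.
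\end{proof}

\subsection{Random maps}

We call independent random maps $f_v:E_{\pa(v)}\to E_v$ \emph{nominal} if each $f_v(\pi)$ has distribution $p_v(\cdot|\pi)$. We pass between maps and embeddings in both directions.

\begin{itemize}
\item Every embedding \emph{contains} nominal maps with $f_v(\pi)\in\Gamma_v(\pi)$. To obtain them, replace each section equal to $E_v$ by an independent draw from the nominal row. Following these maps gives the \emph{nominal configuration} $X\in R$.
\item Nominal maps \emph{generate} an embedding. Declare each node \emph{free} independently with probability $\eps$. At a free node all sections equal $E_v$, and elsewhere $\Gamma_v(\pi)=\{f_v(\pi)\}$.
\end{itemize}

\begin{lemma}[\cite{KT}; see also \cite{AS}]\label{lem:KT}
Any finite family of distributions $p_i$ on a finite set $E$ has a coupling $(f(i))_i$ such that, for all $i,j$,
\[
\PP(f(i)\ne f(j))\le\frac{2\|p_i-p_j\|}{1+\|p_i-p_j\|}.
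\]
\end{lemma}

\begin{proof}
Draw a sequence of independent uniform points $(y,u)\in E\times[0,1]$, and let $f(i)$ be the $y$ of the first point with $u\le p_i(y)$. The first point below $\max(p_i,p_j)$ is also below $\min(p_i,p_j)$ with probability $(1-\|p_i-p_j\|)/(1+\|p_i-p_j\|)$. In that case $f(i)=f(j)$.
\end{proof}

\section{Belief inference in chains}

Consider a chain with nodes $1\to\dots\to T$. Our first main result determines the unavoidable loss, including its leading constant.

\begin{theorem}\label{th:chain}
Fix $\rho\in(0,1)$. There are constants $C_\rho,c_\rho>0$ for which the following statements hold. All chains in them are $\eps$-contaminated, have at most $n$ states per node, and have total influence at most $\rho$.
\begin{enumerate}
\item[(a)] Every such chain, of any length, has an embedding of width at most
\[
\eps\left(\frac{\log^*n}{1-\rho}+C_\rho\sqrt{\log^*n}\right).
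\]
\item[(b)] For all large $n$ there is a time-homogeneous nominal chain for which, for every $\eps$, every embedding has width at least
\[
(1-o(1))\bigl(1-(1-\eps)^J\bigr),\qquad\text{where } J\ge(1-o(1))\frac{\log^*n}{1-\rho}.
\]
The $o(1)$ terms tend to zero as $n\to\infty$ and do not depend on $\eps$.
\item[(c)] For all large $n$ there is a nominal chain with a binary last node for which, for every $\eps$ and every embedding, the belief width at that node is at least $c_\rho\min\{1,\eps\log^*n\}$.
\end{enumerate}
In particular, if $n\to\infty$ and $\eps\log^*n\to0$, the supremum over such chains of the smallest width of an embedding is $(1+o(1))\,w^*\log^*n$.
\end{theorem}

Part (c) shows that the order $\log^*n$ remains even if the embedding is designed for a single query.

The link between width and random maps is as follows. For nominal maps $f_t$, put $F_t=f_T\circ\dots\circ f_{t+1}$, with $F_T$ the identity.

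\begin{lemma}\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(i)] In the embedding generated by nominal maps,
\[
\PP(|S_T|\ge2)\le\eps\sum_{t\le T}\PP(F_t\text{ is not constant}).
\]
\item[(ii)] Take any embedding and the nominal maps it contains. Let $A\subseteq E_T$ be fixed, or random and independent of everything else. If $A$ splits $F_t(E_t)$ with probability at least $\kappa$ for each of $J$ consecutive indices $t$, then the expected belief width of $A$ is at least $\kappa(1-(1-\eps)^J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If no node is free, $S_T$ is a singleton. Otherwise $S_T=F_t(E_t)$ for the last free node $t$. A union bound over $t$ gives the claim.

(ii) Let $\tau$ be the first of the $J$ indices at which the section used by the nominal configuration equals $E_t$. Given the past, this happens at each index with probability $\eps$, so $\tau$ exists with probability $1-(1-\eps)^J$. The event $\{\tau=t\}$ is independent of $(F_t,A)$ and implies $S_T\supseteq F_t(E_t)$.
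\end{proof}

\begin{example}
Let $T\ge n$ and let all nominal rows be uniform on $n$ states. The total influence is zero, so every nontrivial event has credal width $\eps$. Under Smets' embedding, each $f_t$ is a uniformly random map. Two states remain distinct for $n-1$ steps with probability $(1-1/n)^{n-1}\ge1/e$, and a uniformly random event separates two distinct states with probability $1/2$. By Lemma~\ref{lem:window}, the width is at least $(1-(1-\eps)^n)/(2e)$. For $\eps\le1/n$, Smets' embedding thus loses a factor of order $n$.
\hfill$\diamond$
\end{example}

\subsection{An asymptotically optimal embedding}

All rows of a transition matrix overlap with one reference row. We sample these overlaps by rejection from a shared list of proposals, a standard device in communication complexity~\cite{HJMR}. Only about $\ln m$ proposals are needed to serve $m$ rows, which is where the iterated logarithm comes from.

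\begin{proof}[Proof of Theorem~\ref{th:chain}(a)]
Put $c=1-\rho$, $h=\log^*n$ and $\eta=1/(1+\sqrt h)$. Consider one transition matrix, with rows $p_x$, and let $p_*$ be one of them. The function $\min(p_x,p_*)$ has total mass at least $c$. Its normalization $q_x$ therefore satisfies $cq_x\le\min(p_x,p_*)$, and $p_x=cq_x+\rho q'_x$ for some distribution $q'_x$. Independently at each step, draw a map of one of three types.
\begin{itemize}
\item \emph{Merge}, with probability $\eta$: apply Lemma~\ref{lem:KT} to the rows $p_x$.
\item \emph{Compress}, with probability $(1-\eta)c$: draw independent $Y_1,Y_2,\dots$ from $p_*$ and independent uniform $U_1,U_2,\dots\in[0,1]$. Send $x$ to $Y_{i(x)}$, where $i(x)$ is the first index with $U_ip_*(Y_i)\le cq_x(Y_i)$.
\item \emph{Idle}, with probability $(1-\eta)\rho$: draw each $f(x)$ independently from $q'_x$.
\end{itemize}
In a compress step, $i(x)$ is geometric with parameter $c$, and $Y_{i(x)}$ has distribution $q_x$. Hence the maps are nominal. We use the embedding that they generate.

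No map increases the size of a set. For a compress step and a set $Z$ of $m$ states,
\[
\EE|f(Z)|\le\EE\max_{x\in Z}i(x)\le\sum_{j\ge0}\min\{1,me^{-cj}\}\le\frac{2+\ln m}{c}=:g(m).
\]
Choose $B\ge1$, depending only on $\rho$, with $cB\ge2+\ln(2B)$. Then $g(B(1+y))\le B(1+\ln y)$ for all $y\ge1$. Condition on the types of all steps. Since $g$ is increasing and concave, Jensen's inequality shows that after $h$ compress steps the image of the whole state space has expected size at most $2B$.

For a merge step, fix $x_0\in Z$ and count the states $x\in Z$ with $f(x)\ne f(x_0)$. This gives
\[
\EE\bigl(|f(Z)|-1\bigr)\le\alpha(|Z|-1),\qquad \alpha=\frac{2\rho}{1+\rho}<1.
\]
Now consider the probability, given the types, that a composition of $j$ consecutive maps is not constant. If there are fewer than $h$ compress steps, we bound it by $1$. Otherwise we bound it by $2B\alpha^M$, where $M$ is the number of merge steps after the $h$-th compress step.

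The types are independent and identically distributed. We may therefore sum the expectations of these bounds over $j\ge0$ along a single infinite sequence of types. The terms before the $h$-th compress step contribute its expected waiting time, and the remaining terms form a geometric series. Thus
\[
\sum_{t\le T}\PP(F_t\text{ is not constant})\le\frac{h}{(1-\eta)c}+\frac{2B}{\eta(1-\alpha)}\le\frac{h}{1-\rho}+C_\rho\sqrt h .
\]
The same bound holds with any node in place of $T$, and Lemma~\ref{lem:window}(i) finishes the proof.
\end{proof}

This embedding does not depend on the query. For fixed $\rho$, its sets $S_t$ can be sampled forward in expected polynomial time, so beliefs and plausibilities can be estimated by Monte Carlo without listing the focal sets.

\subsection{A lower bound for every embedding}

We need transition matrices under which no coupling can shrink a large set of states much faster than logarithmically. This has to hold for \emph{every} large set, because earlier couplings may steer towards convenient ones. Our rows are uniform outside small holes. The symbol $*$ below stands for a state that does not move.

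\begin{lemma}\label{lem:holes}
Let $0<\beta\le1/4$, and let $k\ge1$ and $Q\ge100k\beta^{-k}$ be integers. Let $Y',Y$ be finite sets with $|Y'|\ge3$ and $|Y|\ge Q^4\ln|Y'|$. There are sets $H_x\subseteq Y$, for $x\in Y'$, with $|H_x|\le2\beta|Y|$ and the following property.

Suppose $Z\subseteq Y'$ has $|Z|\ge Q\ln(|Y|+1)$, and $g:Z\to Y\cup\{*\}$ is any random map with $g(x)\notin H_x$ and $\PP(g(x)=y)\le2/|Y|$ for all $x\in Z$, $y\in Y$. Then, with probability at least $1-1/Q$, either $g$ sends at least $|Z|/Q$ elements to $*$, or $g$ takes at least $k$ values in $Y$.
\end{lemma}

The proof is in the Appendix. We apply the lemma along a tower of sets. Given $\beta$, a number $K$ of levels, and an integer $m_0\ge4+\log_2(1/\beta)\ge6$, put
\begin{equation}\label{eq:tower}
m_\ell=2^{m_{\ell-1}^4},\qquad Q_\ell=2^{m_{\ell-1}^2}\quad(1\le\ell\le K),\qquad |Y_\ell|=2^{m_\ell^5}\quad(0\le\ell\le K).
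\end{equation}
With $k=m_{\ell-1}$, we have
\[
Q_\ell\ge2^{4k}\beta^{-k}\ge100k\beta^{-k},\qquad Q_\ell^4\ln|Y_\ell|\le2^{4k^2+5k^4}\le|Y_{\ell-1}|.
\]
Lemma~\ref{lem:holes} therefore provides holes $H_x\subseteq Y_{\ell-1}$ for $x\in Y_\ell$. Since $\ln(|Y_{\ell-1}|+1)\le k^5\le Q_\ell$, its conclusion applies whenever $|Z|\ge Q_\ell^2$.

Let $n_K=\prod_{\ell\le K}|Y_\ell|$. We have $\ln n_K\le m_K^6$ and $\ln(m_\ell^6)\le m_{\ell-1}^6$, so
\begin{equation}\label{eq:height}
\log^*n_K\le K+1+\log^*(m_0^6).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:chain}(c)]
Take $\beta=\rho/4$ and the smallest admissible $m_0$. Let $K$ be maximal with $n_K\le n$. Applying~\eqref{eq:height} to $n_{K+1}>n$ gives $K\ge\log^*n-O_\rho(1)$.

The state spaces are $Y_K,\dots,Y_0,\{0,1\}$, in this order, and the first node is uniform. From $x\in Y_\ell$ with $\ell\ge1$, the chain moves uniformly to $Y_{\ell-1}\setminus H_x$. These rows are within $2\beta$ of uniform, hence within $\rho$ of each other. In the last step, number the elements of $Y_0$ from $1$ to $|Y_0|$ and put $p(1|y)=\rho y/|Y_0|$.

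Take any nominal maps. By Lemma~\ref{lem:holes}, with $*$ never used, a set of at least $m_\ell$ states in $Y_\ell$ has at least $m_{\ell-1}$ images, except with probability $1/Q_\ell$. Since $\sum_\ell1/Q_\ell\le1/2$, the image of any $Y_\ell$ in $Y_0$ has at least two elements with probability at least $1/2$. Under any coupling, the last map separates two given elements with probability at least $\rho/|Y_0|$. Lemma~\ref{lem:window}(ii), with $A=\{1\}$, $J=K+1$ and $\kappa=\rho/(2|Y_0|)$, proves the claim.
\end{proof}

To gain the factor $1/(1-\rho)$, we run all levels side by side and let the chain stay in place with probability close to $\rho$.

\begin{proof}[Proof of Theorem~\ref{th:chain}(b)]
For large $K$, use~\eqref{eq:tower} with $\beta=K^{-2}$ and $m_0=K^2$, and put
\[
\sigma=\rho-\frac4K,\qquad J=\left\lfloor\frac{K-K^{2/3}}{1-\rho}\right\rfloor\le m_0 .
\]
Let $K$ be maximal with $n_K\le n$. By~\eqref{eq:height}, $K\ge(1-o(1))\log^*n$.

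The state space is $E=Y_0\times\dots\times Y_K$. For $x=(x^0,\dots,x^K)$, let $r_x$ be uniform on
\[
(Y_0\setminus H_{x^1})\times\dots\times(Y_{K-1}\setminus H_{x^K})\times Y_K ,
\]
and let $p_x=\sigma\delta_x+(1-\sigma)r_x$. Each $r_x$ is within $2\beta K$ of uniform, so any two rows are within $\sigma+4\beta K=\rho$. The first node is uniform and the length is any $T\ge J$.

Take any nominal maps. At each step, if $f(x)=x$, \emph{flag} $x$ with probability $\sigma/p_x(x)$, using extra randomness. Then $x$ is flagged with probability $\sigma$, and it is unflagged and sent to $y$ with probability $(1-\sigma)r_x(y)$.

Fix $t>T-J$. We follow a subset $Z$ of the successive images of $E$, together with a level $\ell$, such that the elements of $Z$ have distinct $\ell$-th coordinates. Initially $\ell=K$ and $|Z|=m_K$. As long as $\ell\ge1$, at each step we take the first of these actions that applies.
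\begin{enumerate}
\item If at least $|Z|/Q_\ell$ elements are flagged, keep those elements and keep the level.
\item If the images have at least $m_{\ell-1}$ distinct coordinates in $Y_{\ell-1}$, keep $m_{\ell-1}$ images with distinct such coordinates, and lower the level by one.
\item Otherwise, abort.
\end{enumerate}
There are fewer than $J$ steps, so at level $\ell\ge1$ we always have $|Z|\ge m_\ell Q_\ell^{-J}\ge Q_\ell^2$. The next map and its flags are independent of $Z$. Identify $Z$ with its set of $\ell$-th coordinates, and apply Lemma~\ref{lem:holes} with $g(x)=*$ for flagged $x$, and $g(x)$ equal to the coordinate of $f(x)$ in $Y_{\ell-1}$ otherwise. The conditional probability of aborting is at most $1/Q_1$ per step, and $J/Q_1=o(1)$.

The expected flagged fraction of $Z$ is $\sigma$, so the first action has conditional probability at least $\sigma-1/Q_1$. The number of times the level is lowered is therefore stochastically dominated by a binomial variable with parameters $J$ and $1-\sigma+1/Q_1$. Its mean is $K-K^{2/3}+O_\rho(1)$ and its variance is $O_\rho(K)$. By Chebyshev's inequality, level $0$ is reached with probability $o(1)$.

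Consequently $|F_t(E)|\ge Q_1^2$ with probability $1-o(1)$, uniformly in $t$ and in the maps. A uniformly random event splits such a set with probability $1-o(1)$. Lemma~\ref{lem:window}(ii) gives the stated bound on average over events, and hence for some event.
\end{proof}

The final assertion of the theorem follows from (a) and (b), since $w^*\sim\eps/(1-\rho)$ as $\eps\to0$.

The proofs also give a statement about perfect simulation. Among $n$-state Markov chains whose rows are within $\rho$ of each other, the worst-case expected coalescence time of the best representation by independent, identically distributed random maps is $(1+o(1))\log^*n/(1-\rho)$.

The one-step condition on the rows cannot be replaced by fast mixing.

\begin{example}
Let $q\ge5$ be prime, let $E=\mathbb F_q^2$, and let $T\ge q$. From $(a,b)$ the chain moves to $(s,as+b)$ with $s$ uniform. After two steps it is at $(s',(s'+a)s+b)$, which is within $1/q$ of uniform. The distance between the marginals of two BNs in the CN thus satisfies $D_{t+2}\le2\eps+(2/q)D_t$, and all credal widths are at most $4\eps$.

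However, two rows share at most one point. Under any coupling, two states merge with probability at most $1/q$ per step. By Lemma~\ref{lem:window}, every embedding has width at least $(1-(1-\eps)^q)/(2e)$, which is of order $\eps\sqrt n$ for $\eps\le1/q$.
\hfill$\diamond$
\end{example}

\section{Belief inference in general networks}

A node with several parents can inherit imprecision from each of them. A constant loss per step may then grow exponentially with the depth of the network.

\subsection{Binary variables}

With Smets' embedding, this happens even if the nominal variables are independent.

\begin{example}\label{ex:binary}
Take a complete tree directed towards its root, in which every internal node has three parents. All variables are binary and all nominal rows are uniform, so every nontrivial event has credal width $\eps$.

Suppose that $j$ parents $u$ of a node $v$ have $|S_u|=2$. Under Smets' embedding, $S_v$ is a union of $2^j$ independent sections, and it is a singleton with probability at most $2^{1-2^j}$. If the belief width at one level is $x$, the width at the next is therefore at least
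\begin{align*}
\phi(x)&=\tfrac32x(1-x)^2+\tfrac{21}8x^2(1-x)+\tfrac{127}{128}x^3\\
&=x+x\left(\tfrac12(1-x)^2+\tfrac58x(1-x)-\tfrac1{128}x^2\right).
\end{align*}
The function $\phi$ is increasing, and $\phi(x)>x$ on $(0,80/81]$. For every $\eps>0$, the belief width at the root of a deep enough tree thus exceeds $80/81$. The mechanism is the one behind the chaotic phase of random Boolean networks~\cite{DP}.
\hfill$\diamond$
\end{example}

A different embedding removes the problem. Let $[l_v(\pi),u_v(\pi)]$ be the interval for the probability of state $1$. The \emph{threshold embedding} draws one uniform $U_v\in[0,1]$ per node. It sets $\Gamma_v(\pi)=\{1\}$ if $U_v\le l_v(\pi)$, $\Gamma_v(\pi)=\{0\}$ if $U_v>u_v(\pi)$, and $\Gamma_v(\pi)=\{0,1\}$ otherwise.

\begin{proposition}\label{prop:binary}
In a binary $\eps$-contaminated CN on any graph, with total influence at most $\rho$, the threshold embedding has width at most $w^*$.
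\end{proposition}

\begin{proof}
As in a bounding chain~\cite{Huber,BMM}, define $\widehat S_v$ recursively as the union of the sections $\Gamma_v(\pi)$ over $\pi\in\prod_{w\in\pa(v)}\widehat S_w$. By induction, $S_v\subseteq\widehat S_v$. Given the sets of the parents, the probability that $|\widehat S_v|=2$ is
\[
\max_\pi u_v(\pi)-\min_\pi l_v(\pi)\le\eps+(1-\eps)\sum_{w\in\pa(v)}c_{wv}\mathbf 1\{|\widehat S_w|=2\},
\]
where $\pi$ ranges over that product. Taking expectations gives $\PP(|\widehat S_v|=2)\le w^*$ by induction.
\end{proof}

The sets $\widehat S_v$ can be sampled in polynomial time, whatever the treewidth. On a binary \emph{chain} with arbitrary probability intervals, the threshold embedding is even exact. If the previous node has belief interval $[a,b]$ for state $1$, then
\[
Pl(\{1\})=(1-b)u_v(0)+a\,u_v(1)+(b-a)\max\{u_v(0),u_v(1)\}=\max_{s\in[a,b]}\bigl((1-s)u_v(0)+s\,u_v(1)\bigr).
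\]
This is the credal recursion, and the lower bound is symmetric. The excess width reported for binary chains in~\cite{SKC} is thus entirely due to the choice of embedding.

\subsection{Total influence below one half}

With more than two states, a product of parent sets can contain many rows that are pairwise close but have no common overlap, and the previous proof fails. We count minimal sets of free nodes instead. The argument combines disagreement paths~\cite{BM} with a count of witness trees in the spirit of~\cite{MT}.

\begin{theorem}\label{th:below}
Consider an $\eps$-contaminated CN on any graph, with at most $n$ states per node, in-degree at most $d\ge1$, and total influence at most $\rho<1/2$. If $8nd\eps\le(1-2\rho)^2$, there is an embedding of width at most
\[
\frac{2n\eps}{1-2\rho}.
\]
\end{theorem}

\begin{proof}
Use the embedding generated by the maps of Lemma~\ref{lem:KT}, and fix a node $q$. For a set $W$ of nodes and values $z$ on $W$, let $x^{W,z}$ be the configuration that equals $z$ on $W$ and follows the maps elsewhere. If $|S_q|\ge2$, there are a set $W$ of free nodes and values $z$ with $x_q^{W,z}\ne X_q$. Choose such a pair with $|W|$ minimal.

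\emph{Building a witness.} Write $x=x^{W,z}$. For $w\in W$, let $x^w$ be the configuration obtained when $w$ is removed from $W$. By minimality, $x^w_q=X_q\ne x_q$.

At a node $v\notin W$, change the values of the parents from $x$ to $x^w$ one at a time, in a fixed order. Call the edge $u\to v$ \emph{$w$-active} if the change at $u$ alters the value of $f_v$. If $x_v\ne x_v^w$, then some edge $u\to v$ is $w$-active, and $x_u\ne x^w_u$. The two configurations agree on $W\setminus\{w\}$. Tracing back from $q$, we therefore find a directed path of $w$-active edges from $w$ to $q$ that contains no other node of $W$.

Take these paths in any order. Keep the first one whole, and keep each later one until it first meets what has already been kept. Call the last edge of each shortened path \emph{dashed}, and all other kept edges \emph{solid}. The result is a tree directed towards $q$, whose leaves are the nodes of $W$, and in which every other node has exactly one solid incoming edge. We call any subtree of the graph with such a marking a \emph{witness tree}. Following solid edges back from a node $v$ leads to a leaf $w(v)$. In our construction, the solid edge into $v$ is $w(v)$-active.

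\emph{Counting witnesses.} Fix a witness tree with leaf set $W$, and values $z$. All leaves are free with probability $\eps^{|W|}$, independently of the maps. Reveal the maps in topological order. Whether a solid edge $u\to v$ is $w(v)$-active depends on the values of $f_v$ at two configurations. These are determined by the earlier maps and differ at most at $u$. By Lemma~\ref{lem:KT}, the conditional probability that the edge is active is at most $2c_{uv}$.

There are at most $n^{|W|}$ choices of $z$. Hence $\PP(|S_q|\ge2)\le y_q$, where
\[
y_v=\sum_{\text{witness trees with root }v}(n\eps)^{\#\text{leaves}}\prod_{\text{solid }u\to u'}2c_{uu'} .
\]
Decomposing a tree at its root gives
\[
y_v\le n\eps+\sum_{u\in\pa(v)}2c_{uv}\,y_u\prod_{u'\in\pa(v)\setminus\{u\}}(1+y_{u'}).
\]
Put $\alpha=2\rho$ and $y=2n\eps/(1-\alpha)$. By assumption, $dy\le(1-\alpha)/4$, so $\alpha(1+y)^d\le\alpha(1+2dy)\le(1+\alpha)/2$. If $y_u\le y$ for all parents of $v$, then $y_v\le n\eps+y(1+\alpha)/2=y$. The claim follows by induction.
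\end{proof}

\subsection{Total influence above one half}

The constant $1/2$ might seem to be an artefact of the factor two in Lemma~\ref{lem:KT}. For large state spaces, no embedding can improve on it.

\begin{theorem}\label{th:above}
Let $\rho<1$, and suppose that either
\begin{enumerate}
\item[(a)] $n=3$ and $\rho>\sqrt3/2$, or
\item[(b)] $n$ is prime and $\rho\,(1-14/n)>1/2$.
\end{enumerate}
There are $d$ and $\kappa>0$, depending only on $n$ and $\rho$, with the following property. For every $\eps\in(0,1)$, some $\eps$-contaminated polytree with at most $n$ states per node, in-degree at most $d$ and total influence at most $\rho$ has a binary node at which every embedding has belief width at least $\kappa$.
\end{theorem}

The credal widths of these polytrees are at most $\eps/(1-\rho)$, so the relative loss is unbounded.

We build the polytrees from copies of a \emph{gadget}. This is a tree directed towards an output node, with all state spaces equal to $\mathbb Z_n$ and total influence at most $\rho$. Its leaves are called inputs, and we require that independent uniform inputs give a uniform nominal output.

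Fix nominal maps for the gadget. For an input $u$ and a two-element set $B\subseteq\mathbb Z_n$, let $s_u(B)$ be the probability that the two values in $B$ give different outputs, when the other inputs are independent and uniform. The gadget is \emph{amplifying} if there is $\lambda>1$ such that
\begin{equation}\label{eq:amp}
\sum_us_u(B_u)\ge\lambda\qquad\text{for all nominal maps and all pairs }B_u.
\end{equation}
All pairs must be allowed, because the embeddings further up the tree have a say in which pairs occur.

\begin{lemma}\label{lem:amp}
If an amplifying gadget exists, the conclusion of Theorem~\ref{th:above} holds.
\end{lemma}

\begin{proof}
Let the gadget have $D$ inputs, assume $\lambda\le2$, and put $y_0=(\lambda-1)/D^2$. Stack copies of it into a complete tree with uniform nominal leaves. Take any embedding and the nominal maps it contains.

Consider one copy, with output $v$. Its inputs have disjoint sets of ancestors. The pairs $(S_u,X_u)$ are therefore independent, the $X_u$ are uniform, and $S_v$ contains the image of $\prod_uS_u$ under the maps of the gadget.

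Suppose that $\PP(|S_u|\ge2)\ge y$ for every input, where $0<y\le y_0$. Using independent extra randomness at each input, choose an event $G_u\subseteq\{|S_u|\ge2\}$ of probability exactly $y$, and on it choose a pair $B_u\subseteq S_u$. Let $G'_u\subseteq G_u$ be the event that the two values in $B_u$ give different outputs when the other inputs take their nominal values. Then $\PP(G'_u)=y\,\EE[s_u(B_u)\mid G_u]$. Averaging~\eqref{eq:amp} over independent pairs with these conditional distributions gives $\sum_u\PP(G'_u)\ge\lambda y$. Each $G'_u$ implies $|S_v|\ge2$, and any two of them occur together with probability at most $y^2$. Hence
\[
\PP(|S_v|\ge2)\ge\lambda y-\tfrac12D^2y^2\ge\tfrac{1+\lambda}{2}\,y .
\]
At the leaves this probability is $\eps$. At the root of a deep enough tree it is therefore at least $y_0$.

Finally, give the root a binary child with $p(1|x)=\rho x/n$ for $x\in\{0,\dots,n-1\}$. Its map separates any two states with probability at least $\rho/n$, so we may take $\kappa=y_0\rho/n$.
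\end{proof}

Both of our gadgets use the rows
\begin{equation}\label{eq:rows}
r_i(y)=\frac{1+c}{n}-c\,\mathbf 1\{y=i\},\qquad i,y\in\mathbb Z_n,\quad 0<c\le\frac1{n-1}.
\end{equation}
Distinct rows are at distance $c$. For $c=1/(n-1)$ they form the usual extremal example for Lemma~\ref{lem:KT}; see~\cite{Bav,AS}.

\begin{proof}[Proof of Theorem~\ref{th:above}(a)]
Take a tree of depth two with four inputs. Each of its three internal nodes has two parents and row $r_{\pi_1+\pi_2}$, with $c=\rho/2$. This is a gadget. Fix nominal maps.

For a parent $w$ of the output, let $\delta(i,j)$ be the probability that the values $i$ and $j$ at $w$ give different outputs, the other parent being uniform. This is a pseudometric on $\mathbb Z_3$. Given the other parent, the three values at $w$ select the rows $r_0,r_1,r_2$ in some order. Their images all coincide with probability at most $\sum_y\min_ir_i(y)=1-2c$. Otherwise at least two of the three pairs are separated. Thus
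\[
\delta(0,1)+\delta(1,2)+\delta(2,0)\ge4c .
\]

Now let $u$ be a parent of $w$, with any pair $B_u$. The other parent of $w$ is uniform, so $B_u$ selects a uniformly random unordered pair of distinct rows $r_i,r_j$ at $w$. The function $\delta(i,\cdot)$ is $1$-Lipschitz for $\delta$, and its means under these two rows differ by $c\,\delta(i,j)$. Under any coupling of the rows, the expected $\delta$-distance between the two values of $w$ is therefore at least $c\,\delta(i,j)$. Hence $s_u(B_u)\ge4c^2/3$. The sum over the four inputs is at least $4\rho^2/3>1$, and Lemma~\ref{lem:amp} applies.
\end{proof}

This gadget loses a constant factor once every two levels. To reach $1/2$, we need to force a loss of almost two at \emph{every} level, even when each parent varies over only two values. The next lemma, proved in the Appendix, does this.

\begin{lemma}\label{lem:cube}
Let $I$ be a nonempty finite set, and let $h:\{0,1\}^I\to\mathbb Z_n$. Suppose that, for every vertex of the cube and every $i\in\mathbb Z_n$, at most a fraction $\gamma$ of the neighbours of that vertex have $h$-value $i$. Let $f$ be any random map on the cube such that $f(\pi)$ has distribution $r_{h(\pi)}$. Then an independent, uniformly random edge $(\pi,\pi')$ satisfies
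\[
\PP(f(\pi)\ne f(\pi'))\ge2c\,\frac{1-\gamma}{1+3\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:above}(b)]
The hypothesis implies $n>28$. The gadget is a single node with $d=2M+1$ parents, where $M$ is large. Its row is $r_{h(\pi)}$, with $c=\rho/d$ and
\[
h(\pi)=\pi_0+\pi_1\pi_2+\pi_3\pi_4+\dots+\pi_{2M-1}\pi_{2M}\pmod n .
\]
The total influence is $\rho$, and uniform inputs give a uniform output. For $u\ge1$, let $\bar u$ be the parent that appears in the same product as $u$.

Fix a nominal map $f$ and pairs $B_u$. Let $\chi_u(\pi)$ be the probability that $f$ separates the two configurations obtained by letting $\pi_u$ range over $B_u$. It does not depend on $\pi_u$. For a uniformly random $\pi$, put
\[
I=\{u\ge1:\ \pi_u\in B_u,\ \pi_{\bar u}\notin B_{\bar u}\}.
\]
Since $\PP(\pi_u\in B_u)=2/n$,
\begin{equation}\label{eq:cubes}
\sum_us_u(B_u)=\frac n2\sum_u\EE\bigl[\mathbf 1\{\pi_u\in B_u\}\chi_u(\pi)\bigr]\ge\frac n2\,\EE\sum_{u\in I}\chi_u(\pi).
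\end{equation}

Given $I$ and the values outside $I$, the configuration is uniform on the cube $\prod_{u\in I}B_u$. A move in direction $u$ changes $h$ by $\pm t_u$, where $t_u$ is $\pi_{\bar u}$ times the difference of the two elements of $B_u$. Given $I$ alone, the $t_u$ are independent. Since $n$ is prime, each is uniform on $n-2$ residues.

Call the cube \emph{balanced} if $I\ne\emptyset$ and, for each $t\in\mathbb Z_n$, at most a fraction $3/n$ of the $u\in I$ have $t_u\in\{t,-t\}$. Lemma~\ref{lem:cube} applies to a balanced cube with $\gamma=3/n$. As $M\to\infty$, the ratio $|I|/d$ tends to $\frac2n(1-\frac2n)$ in probability. Because $2/(n-2)<3/n$, Chebyshev's inequality shows that the cube is balanced with probability tending to one. Both limits are uniform in the pairs $B_u$. The right-hand side of~\eqref{eq:cubes} is thus at least
\[
2\rho\left(1-\frac2n\right)\frac{1-3/n}{1+9/n}-o(1)\ \ge\ 2\rho\left(1-\frac{14}n\right)-o(1),
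\]
uniformly in $f$ and the pairs. For large $M$ the gadget is amplifying, and Lemma~\ref{lem:amp} applies.
\end{proof}

We can now state the threshold. Call $\rho$ \emph{stable for $n$ states} if the following holds for every $d$: as $\eps\to0$, the smallest width of an embedding tends to zero uniformly over all $\eps$-contaminated CNs with at most $n$ states per node, in-degree at most $d$ and total influence at most $\rho$. Let $\rho_n$ be the supremum of the stable values in $[0,1)$. By Proposition~\ref{prop:base}, the corresponding threshold for exact credal inference is $1$ for every $n$.

\begin{corollary}
We have $\rho_2=1$ and $1/2\le\rho_n\le\sqrt3/2$ for all $n\ge3$. Moreover, $\rho_n=1/2+O(1/n)$.
\end{corollary}

\begin{proof}
The lower bounds are Proposition~\ref{prop:binary} and Theorem~\ref{th:below}. The upper bounds follow from Theorem~\ref{th:above}, applied with three states and with a prime between $n/2$ and $n$.
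\end{proof}

\section{Conclusion}

For contaminated networks under Dobrushin's condition, we have separated the loss caused by Smets' embedding from the loss that every embedding must incur. In the worst case, the unavoidable loss is nil for binary variables, and asymptotically a factor $\log^*n$ for chains with small contamination. The chain lower bound uses enormous state spaces, so it is a limit in principle and says little about models of moderate size. The more serious obstacle is the combination of several parents and more than two states. Already for ternary polytrees with two parents per node, belief intervals can stay wide under every embedding while the credal intervals shrink to a point.

The exact value of $\rho_n$ for fixed $n\ge3$ remains open. We have also not determined the best dependence on $n$ in Theorem~\ref{th:below}, the cost of evaluating that embedding on graphs with loops, or the effect of conditioning on evidence.

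\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:holes}]
Put $N=|Y|$, $b=\beta^k$, $L=\lceil Q\ln|Y'|\rceil$ and $M=\lceil32k\ln(N+1)/b\rceil$. Since $Q\ge100k/b$, we have $\ln|Y'|\le bL/16$ and $2M\le Q\ln(N+1)$.

Place each $y\in Y$ in each $H_x$ independently with probability $\beta$. By Chernoff's bound, some hole has more than $2\beta N$ elements with probability at most $|Y'|e^{-\beta N/3}\le1/3$.

Consider a sequence $V_1,\dots,V_L$ of pairwise disjoint, possibly empty subsets of $Y$, each of size at most $k$. There are at most $(N+1)^{kL}$ such sequences. Call $x$ \emph{exceptional} for the sequence if $V_j\subseteq H_x$ holds for fewer than $bL/2$ indices $j$. These $L$ inclusions are independent, and each has probability at least $b$. Hence $x$ is exceptional with probability at most $e^{-bL/8}$, independently for different $x$. The probability that some sequence has $M$ exceptional elements is at most
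\[
(N+1)^{kL}\,|Y'|^M e^{-bLM/8}\le(N+1)^{kL}e^{-bLM/16}\le(N+1)^{-kL}\le\tfrac12 .
\]
We may therefore fix holes of size at most $2\beta N$ such that every sequence has fewer than $M$ exceptional elements. For any $Z$ as in the statement, at least half of its elements are then not exceptional, so every sequence satisfies
\begin{equation}\label{eq:count}
\#\{(x,j):\ x\in Z,\ V_j\subseteq H_x\}\ge\frac{b|Z|L}{4}.
\end{equation}

Call an outcome of $g$ \emph{bad} if it sends fewer than $|Z|/Q$ elements to $*$ and takes fewer than $k$ values in $Y$. Suppose that bad outcomes have probability greater than $1/Q$. We construct a sequence that violates~\eqref{eq:count}.

Given $V_1,\dots,V_{j-1}$, let $U$ be their union, so that $|U|\le kL$. By Markov's inequality, $g$ sends at least $|Z|/Q$ elements into $U$ with probability at most
\[
\frac{2kLQ}{N}\le\frac{4k}{Q^2}\le\frac1Q .
\]
Some bad outcome $g_j$ therefore sends fewer than $|Z|/Q$ elements into $U$. Put $V_j=g_j(Z)\setminus(U\cup\{*\})$. This set has fewer than $k$ elements and is disjoint from $U$. If $V_j\subseteq H_x$ for some $x\in Z$, then $g_j(x)\in U\cup\{*\}$, because $g_j(x)\notin H_x$. There are fewer than $2|Z|/Q$ such $x$. The left-hand side of~\eqref{eq:count} is thus less than $2|Z|L/Q<b|Z|L/4$, a contradiction.
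\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Choose a vertex $\pi$ and two directions $u,u'\in I$ independently and uniformly. Write $+u$ for flipping coordinate $u$, and put
\[
\pi'=\pi+u,\qquad\tau=\pi+u',\qquad\tau'=\pi'+u'.
\]
Call an edge \emph{cut} if $f$ differs at its endpoints. Each of the four edges $(\pi,\pi')$, $(\pi,\tau)$, $(\pi',\tau')$ and $(\tau,\tau')$ is uniformly distributed, so they are all cut with the same probability $\theta$. Define
\[
A=\{(\pi,\pi')\text{ is cut and }f(\pi')=h(\pi)\},\qquad A'=\{(\pi,\pi')\text{ is cut and }f(\pi)=h(\pi')\}.
\]
By~\eqref{eq:rows},
\[
\PP(A)\ge\PP(f(\pi')=h(\pi))-\PP(f(\pi)=h(\pi))=c\,\PP(h(\pi')\ne h(\pi))\ge c(1-\gamma),
\]
and the same bound holds for $A'$. On $A\cap A'$, at least one of the following events occurs:
\begin{enumerate}
\item $(\pi,\tau)$ is cut and $h(\pi+u)=f(\pi)$;
\item $(\pi',\tau')$ is cut and $h(\pi'+u)=f(\pi')$;
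\item $(\tau,\tau')$ is cut and $h(\tau+u')=f(\tau')$.
\end{enumerate}
Indeed, the equalities in the first two events hold on $A\cap A'$. If neither of those two edges is cut, then $f(\tau)=f(\pi)$ and $f(\tau')=f(\pi')=h(\pi)$, which gives the third event.

Each of the three events has probability at most $\gamma\theta$. For the first, condition on $(f,\pi,u')$. This determines whether the edge is cut and leaves $u$ uniform, so the hypothesis on $h$ applies. For the second, condition on $(f,\pi',u')$. For the third, condition on $(f,\tau,u)$, which leaves $u'$ uniform. Therefore
\[
\theta\ge\PP(A)+\PP(A')-\PP(A\cap A')\ge2c(1-\gamma)-3\gamma\theta ,
\]
which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem{Bav} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L.~Rivest and M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of Computing} 16, 2020.

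\bibitem{BM} J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Annals of Probability} 22, 1994.

\bibitem{BL} P.~K.~Black and K.~B.~Laskey. Hierarchical evidence and belief functions. \emph{Fourth Workshop on Uncertainty in Artificial Intelligence}, 1988.

\bibitem{BMM} A.~Bu\v{s}i\'c, J.~Mairesse and I.~Marcovici. Probabilistic cellular automata, invariant measures, and perfect sampling. \emph{Advances in Applied Probability} 45, 2013.

\bibitem{DP} B.~Derrida and Y.~Pomeau. Random networks of automata: a simple annealed approximation. \emph{Europhysics Letters} 1, 1986.

\bibitem{Dob} R.~L.~Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory of Probability and Its Applications} 15, 1970.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory} 56, 2010.

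\bibitem{Huber} M.~Huber. Perfect sampling using bounding chains. \emph{Annals of Applied Probability} 14, 2004.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM} 49, 2002.

\bibitem{MC} D.~D.~Mau\'a and F.~G.~Cozman. Thirty years of credal networks: specification, algorithms and complexity. \emph{International Journal of Approximate Reasoning} 126, 2020.

\bibitem{MT} R.~A.~Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM} 57, 2010.

\bibitem{PW} J.~G.~Propp and D.~B.~Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures and Algorithms} 9, 1996.

\bibitem{SKC} M.~Sangalli, T.~Krak and C.~de Campos. Towards conservative inference in credal networks using belief functions: the case of credal chains. \emph{ISIPTA}, 2025. arXiv:2507.07619.

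\bibitem{Shenoy} P.~P.~Shenoy. Making inferences in incomplete Bayesian networks: a Dempster--Shafer belief function approach. \emph{International Journal of Approximate Reasoning} 160, 2023.

\bibitem{Smets} Ph.~Smets. Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem. \emph{International Journal of Approximate Reasoning} 9, 1993.

\end{thebibliography}

\end{document}
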